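# Understanding Double Descent in Probability Flow Distance: Every Learning Curve Below a Universal Ceiling Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability flow distance (PFD) compares two diffusion models through the samples they generate from the same seed. Zhang et al. use it to define a student's generalization error, and report an epoch-wise double descent that the test loss does not show. We ask which PFD curves are possible for a student that only ever improves. We let the student approach the teacher along a straight line of mixtures, so that its density error and score error decrease at every point and noise level. For centered distributions on unit spheres, we prove:

1. The resulting curves are dense among all continuous curves that end at zero and take values in $[0,H]$, for a universal constant $H$.
2. This remains true when the student's likelihood ratio to the teacher stays arbitrarily close to one.
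3. $\sqrt2\le H\le\sqrt3$, where $\sqrt2$ is the value for independent seeds.

The upper bound follows from a correlation inequality: in every dimension, two exact probability flow samplers that share a seed have correlation at least $-1/2$.

## 1 Introduction

The probability flow ODE (PF-ODE) [SSK+21] assigns to each distribution $p$ a map $\Phi_p$ from Gaussian seeds to samples. Zhang et al. [ZHC+25] define $\mathtt{PFD}(p,q)$ as the $L^2$ distance between $\Phi_p$ and $\Phi_q$, and show that it is a metric dominating the Wasserstein distance $W_2$. They call the PFD between student and teacher the generalization error $\mathcal E_{\tt gen}$. With enough training data, they observe that $\mathcal E_{\tt gen}$ falls, rises and falls again, while the test loss decreases throughout.

A rise in $\mathcal E_{\tt gen}$ has two possible readings. The student's distribution may have become worse, or the student may only have reassigned seeds to samples. Existing theory bounds PFD by other distances when the teacher is regular [CPZ25, CEP26], but it does not describe the shape of a PFD curve. This suggests the following question.

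> *If the student's density and score improve everywhere at every step, what can its PFD learning curve look like?*

**Our Contribution.** We answer this question for straight mixture paths, up to the value of one constant.

- **Every shape occurs.** Any continuous curve that ends at zero and stays in $[0,H]$ can be followed to arbitrary accuracy (Theorem 1). The pairwise distances along a mixture segment can also imitate those of any continuous curve in Hilbert space (Theorem 2).
- **The mechanism is autoregressive.** On data with well separated scales, the PF-ODE samples one coordinate at a time by inverting conditional distribution functions (Theorem 3). Small changes of weights can then reassign seeds in a programmable way.
- **The height has a dimension-free ceiling.** Any two PF-ODE maps have correlation at least $-1/2$. Every PF-ODE map is nonnegatively correlated with every optimal transport map from the Gaussian (Theorem 4). No smoothness or log-concavity is assumed.

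## 2 Probability Flow Distance along Mixture Paths

This section fixes the sampler and the class of training paths. Distributions on $\mathbb R^d$ have bounded support unless stated otherwise, and $\gamma=\mathcal N(0,I)$. As in the theoretical part of [ZHC+25], the image descriptor is the identity.

### 2.1 The Seed-to-Sample Map

Let $p_t=p*\mathcal N(0,t^2I)$. The PF-ODE is $\dot x_t=-t\nabla\log p_t(x_t)$. We use the variables $u=1/t$ and $y_u=x_t/t$, so that the infinite-noise limit becomes an initial condition at $u=0$.

For independent $X\sim p$ and $Z\sim\gamma$, put $Y_u=uX+Z$ and $D_u(y)=\mathbb E[X\mid Y_u=y]$. The ODE becomes
$$\frac{dy_u}{du}=D_u(y_u),\qquad y_0=z\sim\gamma .$$
We set
$$\Phi_p(z)=\lim_{u\to\infty}\frac{y_u}{u},\qquad \mathtt{PFD}(p,q)=\|\Phi_p-\Phi_q\|_{L^2(\gamma)}.$$
The limit exists and has law $p$ (Lemma 1).

### 2.2 Definition of Learning Curves

**Definition 1 (Mixture path and learning curve).** Given a teacher $p$ and an initial student $q$, let $p^\lambda=(1-\lambda)p+\lambda q$. Training moves $\lambda$ from $1$ to $0$. The *learning curve* is
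$$\mathcal E_{\tt gen}(\lambda)=\mathtt{PFD}(p^\lambda,p).$$

Such paths arise from a standard algorithm. For a finite model with free weights $w$, natural gradient flow on $\mathtt{KL}(p\|w)$ is $\dot w=p-w$. Its solution at time $\tau$ is $p^\lambda$ with $\lambda=e^{-\tau}$.

**Proposition 1.** *As $\lambda$ decreases, none of the following increases:*

- *the density error $|p^\lambda_t(x)-p_t(x)|$, for every $x$ and $t>0$;*
- *the score error $|\nabla\log p^\lambda_t(x)-\nabla\log p_t(x)|$, for every $x$ and $t>0$, and hence the population denoising loss at every noise level;*
- *any function of $p^\lambda$ that is convex under mixing and minimized at $p$, including all $f$-divergences to $p$, $W_2^2$ and $\mathtt{MMD}$.*

The proof is in Appendix B.

To fix a scale, let $\mathcal S_d$ be the set of mean-zero distributions on the unit sphere of $\mathbb R^d$. Independent samples from two such distributions are at root-mean-square distance $\sqrt2$, which we call the *chance level*. Define
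$$H=\sup_d\ \sup_{p,q\in\mathcal S_d}\mathtt{PFD}(p,q).$$
The uniform laws on $\{\pm e_1\}$ and $\{\pm e_2\}$ show that $H\ge\sqrt2$. We call a distribution *unconditional* if it is invariant under changing the sign of any coordinate.

## 3 Realizing Arbitrary Learning Curves

Despite Proposition 1, PFD obeys no constraint on its shape.

**Theorem 1.** *Let $g:[0,1]\to[0,H]$ be continuous with $g(0)=0$, and let $\varepsilon>0$. There are $d$ and $p,q\in\mathcal S_d$ such that*
$$\Big|\frac{dq}{dp}-1\Big|\le\varepsilon,\qquad \sup_{\lambda\in[0,1]}\big|\mathcal E_{\tt gen}(\lambda)-g(\lambda)\big|\le\varepsilon .$$
*If $g\le\sqrt2$, then $p$ and $q$ can be chosen finitely supported and unconditional.*

Every learning curve is continuous (Lemma 1), so the functions $g$ in Theorem 1 form *exactly* the uniform closure of the set of learning curves of pairs in $\mathcal S_d$, $d\ge1$.

For example, the error can travel between nearly zero and nearly the chance level $m$ times, while $\mathtt{KL}(p^\lambda\|p)$ decreases monotonically and stays below $\varepsilon^2$. For fixed $\varepsilon$, a dimension polynomial in $m$ suffices (Remark 1).

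Singularity of the data is not the cause. Convolving with $\mathcal N(0,\sigma^2I)$ amounts to stopping the flow at $t=\sigma$, which moves each map by at most $\sigma\sqrt d$ in $L^2$. The curves with $g\le\sqrt2$ therefore also occur for finite Gaussian mixtures with common covariance $\sigma^2I$. These have Lipschitz scores with bounded difference, as Assumption 1 of [ZHC+25] requires.

Without the normalization, all pairwise distances can be prescribed at once.

**Theorem 2.** *Let $\Gamma$ be a continuous map from $[0,1]$ to a Hilbert space, and let $\varepsilon>0$. There are finitely supported $p,q$ with $|dq/dp-1|\le\varepsilon$ and*
$$\sup_{\lambda,\lambda'}\Big|\mathtt{PFD}(p^\lambda,p^{\lambda'})-\|\Gamma(\lambda)-\Gamma(\lambda')\|\Big|\le\varepsilon .$$

This is also a characterization, because $\lambda\mapsto\Phi_{p^\lambda}$ is itself a continuous curve in a Hilbert space.

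### 3.1 The Autoregressive Limit of the PF-ODE

Both theorems rest on one construction. Fix integers $k,K\ge1$ and a radius $B\ge1$. Let $P$ be a strictly positive law on *labels* $J\in\{1,\dots,M\}^k$. To each label attach a mean-zero distribution $\nu_J$ on the ball of radius $B$ in $\mathbb R^K$.

For $0<\delta<1$ and $n=\lceil\delta^{-4k-1}\rceil$, let $p[P]$ be the law of
$$X=\big(\delta\xi_1J_1,\ \dots,\ \delta^k\xi_kJ_k,\ n^{-1/2}W_1,\ \dots,\ n^{-1/2}W_n\big)\in\mathbb R^{k+nK}.$$
Here $J\sim P$, the $\xi_j$ are independent uniform signs, and the *readout blocks* $W_i$ are i.i.d. with law $\nu_J$ given $J$. The label coordinates have negligible total size. Each is nevertheless much larger than a single readout block, so the sampler settles them first.

The map $P\mapsto p[P]$ is affine. It preserves likelihood ratios, because $J$ can be read from $X$.

For $V$ uniform on $(0,1)^k$, let $J^P(V)$ be the sequential quantile (Knothe–Rosenblatt) sample. Its $j$th entry is the $V_j$-quantile of the law of $J_j$ under $P$, given the entries already chosen.

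**Theorem 3.** *For fixed $k,K,B$, as $M^2\delta^{1/7}\to0$,*
$$\mathtt{PFD}^2\big(p[P],p[P']\big)=\mathbb E_V\,\mathtt{PFD}^2\big(\nu_{J^P(V)},\nu_{J^{P'}(V)}\big)+o(1),$$
*uniformly in $M$, $P$, $P'$ and the family $(\nu_J)$.*

Along a mixture path the weights are linear in $\lambda$, but conditional quantiles are not. We arrange for their logarithms to encode the functions $\log(1+j\beta\lambda)$, whose linear combinations approximate any prescribed curve. The proofs are in Appendix C.

## 4 Bounding the Height of Learning Curves

It remains to bound $H$. The trivial bound is $2$, which would correspond to two models sending each seed to opposite samples. PF-ODE maps need not be gradients of convex functions [LS22], so positivity results for such gradients do not exclude this.

Write $\sigma_p^2=\mathbb E|X-\mathbb EX|^2$ and $\operatorname{Cov}(F,G)=\mathbb E_\gamma\langle F-\mathbb EF,\,G-\mathbb EG\rangle$.

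**Theorem 4.** *Let $p,q$ be any boundedly supported distributions on $\mathbb R^d$.*

1. *$\operatorname{Cov}(\Phi_p,\Phi_q)\ge-\tfrac12\sigma_p\sigma_q$. In particular, $H\le\sqrt3$.*
2. *$\operatorname{Cov}(\Phi_p,\nabla\varphi)\ge0$ for every convex $\varphi:\mathbb R^d\to\mathbb R$ with $\nabla\varphi\in L^2(\gamma)$.*
3. *If $p$ and $q$ are unconditional, then $\langle\Phi_p,\Phi_q\rangle\ge0$ almost surely.*

The proof is in Appendix D. Part 1 complements the lower bound $W_2\le\mathtt{PFD}$ of [ZHC+25]. For independent $X\sim p$ and $X'\sim q$, it gives
$$\mathtt{PFD}^2(p,q)\le\tfrac32\,\mathbb E|X-X'|^2 .$$

By part 2, the factor $3/2$ improves to $1$ when either map is a convex gradient, as it is for product distributions. By part 3 and Theorem 1, the closure of the learning curves of unconditional pairs is exactly the set of continuous $g$ with $g(0)=0$ and $0\le g\le\sqrt2$.

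## 5 Discussion & Conclusion

**A rise in PFD does not certify a worse distribution.** Double descent, a U-shape and many full-height descents are all compatible with pointwise improvement of the density and the score. A small PFD still certifies a small $W_2$. Reading a change in PFD as a change in distributional quality requires further assumptions or evidence.

**Limitations.** Our teachers are purpose-built and have very high dimension. We do not claim that the CIFAR-10 curve in [ZHC+25] arises from this mechanism. We also do not determine $H$. We conjecture that $H=\sqrt2$, and more strongly that any two PF-ODE maps have nonnegative covariance.

## 6 Impact Statement

This work is theoretical. It may help practitioners avoid choosing a checkpoint or stopping time from a shared-seed metric alone.

---

Appendix A reviews earlier work. Appendices B, C and D contain the proofs for Sections 2, 3 and 4.

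## A Related Works

### A.1 Double Descent

Epoch-wise double descent was documented in [NKB+20]. Recent analyses of double descent and overfitting in diffusion models study the denoising loss [UBBM26, FDDS26], which is monotone on our paths. The idea of prescribing a generalization curve comes from [CMBK21], who control the ascents and descents of linear regression risk as features are added.

### A.2 Probability Flow Maps

The map $\Phi_p$ is the reverse heat flow map of [KM12]. The closest results are [CPZ25, CEP26]. Under an integrable upper bound on the Hessians of the teacher's noised log-densities, [CEP26] prove $\mathtt{PFD}^2\le C(p)\,\mathtt{KL}$ and a near-Lipschitz bound in $W_2$. They also construct $\Phi_p$ whenever $p$ has finite second moment. Theorems 1 and 2 describe what can happen without uniform control of that regularity, and Theorem 4 gives a bound that survives.

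Theorem 3 is a PF-ODE analogue of the convergence of anisotropic optimal transport to the Knothe–Rosenblatt map [CGS10]. An informal autoregressive view of diffusion appears in [Die24].

### A.3 Correlation and Transport Inequalities

Nonnegative covariance of two convex gradients follows from the Gaussian interpolation argument behind [Hu97]. Theorem 4(2) replaces one of them by an arbitrary PF-ODE map. Correlation under opposite seeds is studied in [JLS+25], experimentally and under structural assumptions.

The first step of Lemma 3 is the known link between Caffarelli's theorem and the convex order [GJ20, FGP20]. Its second step uses the transport proof of Gaussian entropy inequalities [CE02] and a form of the I-MMSE identity [GSV05].

## B Proofs in Section 2

Write $\hat z_u=y_u-uD_u(y_u)$ for the predicted noise along a trajectory.

**Lemma 1.** *The limit $\Phi_p$ exists almost surely and in $L^2$, and has law $p$. For every convex $\chi$, every coordinate $i$ and every $u>0$,*
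$$\mathbb E\chi(\hat z_u)\le\mathbb E\chi(Z),\tag{1}$$
$$\mathbb E\,\big|(y_u-u\Phi_p)_i\big|^2\le1.\tag{2}$$
*Translating or dilating $p$ translates or dilates $\Phi_p$. The map of a product distribution is the product of the maps. The curve $\lambda\mapsto\Phi_{p^\lambda}$ is continuous in $L^2$.*

*Proof.* If $|X|\le B$, then $|D_u|\le B$ and
$$0\preceq\nabla D_u=u\operatorname{Cov}(X\mid Y_u=\cdot)\preceq uB^2I,$$
so the ODE is well posed. The laws of $Y_u$ solve its continuity equation, and hence $y_u$ has the law of $Y_u$. Thus $\hat z_u$ has the law of $\mathbb E[Z\mid Y_u]$, and Jensen's inequality gives (1).

Next,
$$\frac{d}{du}\frac{y_u}{u}=-\frac{\hat z_u}{u^2}.\tag{3}$$
Each coordinate of $\hat z_u$ has $L^2$ norm at most $1$. Integrating (3) over $[u,\infty)$ gives convergence and (2). The limit has law $p$ because $Y_u/u\to X$.

The rules for translations, dilations and products follow by substitution in the ODE. Finally, $y_u$ depends continuously on $\lambda$ for fixed $u$, with $|y_u-z|\le uB$, and (2) is uniform in $\lambda$. ∎

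*Proof of Proposition 1.* We have $p^\lambda_t-p_t=\lambda(q_t-p_t)$ and
$$\nabla\log p^\lambda_t-\nabla\log p_t=\frac{\lambda q_t}{(1-\lambda)p_t+\lambda q_t}\,\big(\nabla\log q_t-\nabla\log p_t\big).$$
The scalar factor increases with $\lambda$. The population denoising loss is a constant plus the mean squared score error under $p_t$. The last item holds because a convex function of $\lambda\in[0,1]$ that is minimized at $0$ is nondecreasing. ∎

## C Proofs in Section 3

*Proof of Theorem 3.* Constants $C$ depend only on $k,K,B$. Write $\Phi=\Phi_{p[P]}$, and split the seed as $z=(z_1,\dots,z_k,z^{(1)},\dots,z^{(n)})$. Let $F$ be the standard normal distribution function and put $V_j=2F(|z_j|)-1$. Let $\hat J$ be the label of the sample $\Phi(z)$.

**Step 1: each block nearly follows its conditional ODE.** A *block* is either one label coordinate or one readout block. Write it as $LW$, where $L=\delta^j$ or $L=n^{-1/2}$. Then $|W|\le R$, with $R=M$ or $R=B$ respectively.

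Let $G$ be the list of labels preceding the block, and let $\hat G$ be the corresponding part of $\hat J$. Put $s=uL$, and let $r_s$ be this block of $y_u$. Let $f_a(s,\cdot)$ be the denoiser at time $s$ for the law of $W$ given $G=a$. Since $\dot r_s=\mathbb E[W\mid Y_u=y_u]$, we need to bound
$$\operatorname{err}(s)=\mathbb E\,\big|\dot r_s-f_{\hat G}(s,r_s)\big|.$$

Each coordinate $i$ carrying an entry of $G$ satisfies $u\delta^i\ge s/\sqrt\delta$. Define $G^\circ(y)$ by rounding $|y_i|/(u\delta^i)$ to the nearest element of $\{1,\dots,M\}$. Chebyshev's inequality, applied to $Z$ and to (2), gives
$$\mathbb P\big(G^\circ(Y_u)\ne G\big)\le\pi(s),\qquad \mathbb P\big(G^\circ(y_u)\ne\hat G\big)\le\pi(s),$$
where $\pi(s)=\min(1,4k\delta/s^2)$.

If $G'$ is a conditionally independent copy of $G$ given $Y_u$, then $\mathbb P(G\ne G')\le2\pi(s)$. Hence
$$\mathbb E\,\big|\mathbb E[W\mid Y_u]-\mathbb E[W\mid Y_u,G]\big|\le4R\pi(s).$$
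In $\operatorname{err}(s)$, replace $\hat G$ by $G^\circ(y_u)$, use that $y_u$ and $Y_u$ have the same law, and replace $G^\circ(Y_u)$ by $G$. This yields
$$\operatorname{err}(s)\le8R\pi(s)+\mathbb E\,\big|\mathbb E[W\mid Y_u,G]-f_G(s,Y_{\rm block})\big|.\tag{4}$$

For a readout block the last term vanishes, because the blocks are independent given $J$. Therefore
$$\int_0^\infty\operatorname{err}(s)\,ds\le C\sqrt\delta.\tag{5}$$

Now consider label coordinate $j$. Given $G$, the earlier coordinates of $Y_u$ are independent of $W$ and of the other coordinates, so they may be dropped from the conditioning.

Let $Y_>$ denote the coordinates after $j$. We show that its conditional law given $(J,\xi,Z_j)$ is close to standard Gaussian. Each later label coordinate is shifted by at most $Ms\delta$. For one readout block, let $A,A'$ be independent with law $\nu_J$. The divergence of this block from the standard Gaussian satisfies
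$$1+\chi^2=\mathbb E\exp\!\big(u^2\langle A,A'\rangle/n\big)\le\exp\!\big(u^4B^4/(2n^2)\big),$$
by Hoeffding's lemma and the fact that $\nu_J$ has mean zero. The $n$ blocks together have relative entropy at most $u^4B^4/(2n)\le B^4s^4\delta/2$. By Pinsker's inequality, the total variation distance of $Y_>$ from standard Gaussian is at most
$$\tau(s)=kMs\delta+B^2s^2\sqrt\delta .$$

The last term of (4) equals $\mathbb E[\omega\,(W-f_G(s,Y_j))]$ for a sign $\omega=\omega(G,Y_j,Y_>)$. This expectation becomes zero when $Y_>$ is replaced by an independent Gaussian. The integrand is bounded by $2M$, so the term is at most $4M\tau(s)$. Thus, for $S\ge1$,
$$\int_0^S\operatorname{err}(s)\,ds\le CM^2S^3\sqrt\delta.\tag{6}$$

**Step 2: the labels are sequential quantiles.** Stay with label coordinate $j$. Let $F_{a,s}$ be the distribution function of $sW+Z_j$ given $G=a$. It satisfies
$$\partial_sF_{a,s}+f_a\,\partial_rF_{a,s}=0,\qquad 0\le\partial_rF_{a,s}\le1.$$
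Put $U_s=F_{\hat G,s}(r_s)$, so that $U_0=F(z_j)$. By (6),
$$\mathbb E|U_S-U_0|\le CM^2S^3\sqrt\delta .$$

Let $S=\delta^{-1/14}$, $b=4/S^2$ and $\hat W=\Phi(z)_j/\delta^j$. Each of the following events fails with probability at most $CM^2\delta^{1/7}$.

- $|U_S-U_0|\le b$, by Markov's inequality.
- $|r_S-S\hat W|\le S/2$, by (2).
- $U_0$ is more than $2b$ away from every value of the distribution function of $W$ given $G=J^P_{<j}(V)$. Here we use that $U_0$ is uniform and independent of $V_{<j}$.

Since $W$ is integer-valued, the second event places $U_S$ within $b$ of the interval
$$\big[\mathbb P(W<w\mid G=a),\ \mathbb P(W\le w\mid G=a)\big]\quad\text{at }(a,w)=(\hat G,\hat W).$$
If all three events hold and $\hat G=J^P_{<j}(V)$, then $U_0$ lies in this interval. So $\hat W$ is the conditional $U_0$-quantile of $W$, and by symmetry of $W$ we get $|\hat W|=J_j^P(V)$. Induction on $j$ gives
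$$\mathbb P\big(\hat J\ne J^P(V)\big)\le CM^2\delta^{1/7}.\tag{7}$$

**Step 3: the readout.** For block $i$, compare $r_s$ with the exact flow of $\nu_{J^P(V)}$ started at $z^{(i)}$. On the event $\hat J=J^P(V)$, apply Grönwall's inequality with Lipschitz constant $sB^2$, together with (5). At time $S$, apply (2) to both flows. For the second flow we condition on $V$, which is independent of $z^{(i)}$. With (7), we obtain for every $S\ge1$
$$\mathbb E\,\big|\sqrt n\,\Phi(z)^{(i)}-\Phi_{\nu_{J^P(V)}}(z^{(i)})\big|\le\frac{2\sqrt K}{S}+Ce^{B^2S^2/2}\sqrt\delta+CM^2\delta^{1/7}.$$

The left side is therefore $o(1)$. Both vectors are bounded by $B$, so the mean squared difference is also $o(1)$. The label coordinates have total squared size at most $kM^2\delta^2$. Hence $\Phi$ is within $o(1)$ in $L^2$ of
$$z\mapsto\Big(0,\ \big(n^{-1/2}\Phi_{\nu_{J^P(V)}}(z^{(i)})\big)_{i\le n}\Big).$$
The squared $L^2$ distance between these maps for $P$ and $P'$ is exactly the expectation in the theorem. ∎

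The next lemma encodes a prescribed curve in the labels.

**Lemma 2.** *Let $\theta:[0,1]\to\mathbb R^r$ be continuous with $\theta(0)=0$, and let $0<\varepsilon<1$. There are $k,M$, strictly positive laws $P_0,P_1$ on $\{1,\dots,M\}^k$ with $|P_1/P_0-1|\le\varepsilon$, and a map $\Theta$ from labels to $\mathbb R^r$, with the following property. Put $P_\lambda=(1-\lambda)P_0+\lambda P_1$ and $J^\lambda=J^{P_\lambda}(V)$. With probability at least $1-\varepsilon$,*
$$\sup_\lambda\big|\Theta(J^\lambda)-\Theta(J^0)-\theta(\lambda)\big|\le\varepsilon .$$

*Proof.* Choose a polynomial $\sum_{i=1}^kc_i\lambda^i$ within $\varepsilon/3$ of $\theta$, and let $\eta=1/\lceil2k/\varepsilon\rceil$. For $\beta>0$, solve the Vandermonde system
$$\sum_{j=1}^k\kappa_j\frac{(-1)^{i+1}(j\beta)^i}{i}=c_i,\qquad i=1,\dots,k,$$
for $\kappa_j\in\mathbb R^r$. Since $\kappa_j=O(\beta^{-k})$ as $\beta\to0$, Taylor's formula gives
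$$\sum_j\kappa_j\log(1+j\beta\lambda)=\sum_ic_i\lambda^i+O(\beta)$$
uniformly in $\lambda$. Fix $\beta\le\varepsilon\eta$ so small that this error is at most $\varepsilon/3$.

Let $M$ be a multiple of $1/\eta$, and let $P_0$ be uniform. Call an entry *low* if it is at most $(1-\eta)M$. Define
$$h(J)=\begin{cases}k\beta&\text{if all entries are low},\\ (j-1/\eta)\beta&\text{if $J_j$ is the first entry that is not low}.\end{cases}$$
Then $|h|\le\beta/\eta\le\varepsilon$. We have $(1-\eta)j\beta+\eta(j-1/\eta)\beta=(j-1)\beta$, so backward induction gives
$$\mathbb E_{P_0}[h\mid J_1,\dots,J_j]=j\beta\quad\text{whenever }J_1,\dots,J_j\text{ are low}.$$
In particular $\mathbb E_{P_0}h=0$, and we may set $P_\lambda=(1+\lambda h)P_0$.

Under $P_\lambda$, given low entries $J_{<j}$, each low value of $J_j$ has probability $\varrho_j/M$, where
$$\varrho_j=\frac{1+j\beta\lambda}{1+(j-1)\beta\lambda}\in[1,2].$$
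With probability at least $1-2k\eta\ge1-\varepsilon$, all $V_j$ lie in $[\eta,1-\eta]$. On this event, induction on $j$ shows that for all $\lambda$ the entry $J_j^\lambda$ is low and equals $\lceil MV_j/\varrho_j\rceil$. Consequently
$$0\le\log J^\lambda_j-\log(MV_j/\varrho_j)\le\frac{2}{\eta M}.$$

Put $\Theta(J)=-\sum_j\kappa_j\log(J_1\cdots J_j)$. Since $\varrho_1\cdots\varrho_j=1+j\beta\lambda$,
$$\Big|\Theta(J^\lambda)-\Theta(J^0)-\sum_j\kappa_j\log(1+j\beta\lambda)\Big|\le\frac{2k\sum_j|\kappa_j|}{\eta M}.\tag{8}$$
For large $M$ this is at most $\varepsilon/3$. ∎

*Proof of Theorem 1.* Choose $\mu_0,\mu_1\in\mathcal S_{d_0}$ such that $H_0=\mathtt{PFD}(\mu_0,\mu_1)$ is positive and at least $H-\varepsilon/2$, and replace $g$ by $\min(g,H_0)$. If $g\le\sqrt2$, take instead the uniform laws on $\{\pm e_1\}$ and $\{\pm e_2\}$, with $H_0=\sqrt2$.

Fix an integer $N$. For $a\in\mathbb R$, let $\mu(a)\in\mathcal S_{Nd_0}$ be the law of $N^{-1/2}(A_1,\dots,A_N)$. The $A_l$ are independent, with law $\mu_0$ if the fractional part of $a+l/N$ is below $1/2$, and law $\mu_1$ otherwise. Two half-circles offset by $a-a'$ differ on two arcs of length $\operatorname{dist}(a-a',\mathbb Z)$. The product rule in Lemma 1 therefore gives
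$$\mathtt{PFD}^2\big(\mu(a),\mu(a')\big)=2H_0^2\operatorname{dist}(a-a',\mathbb Z)+O(1/N).$$

Apply Lemma 2 to $\theta=g^2/(2H_0^2)\in[0,1/2]$, with accuracy $\varepsilon'\le\varepsilon$. For small $\delta$, let $\nu_J$ be $\mu(\Theta(J))$ dilated by the factor $(1-\sum_j\delta^{2j}J_j^2)^{1/2}$. Put $p=p[P_0]$ and $q=p[P_1]$. These are mean-zero laws on the unit sphere, with $|dq/dp-1|\le\varepsilon'$ and $p^\lambda=p[P_\lambda]$.

As $\delta\to0$, the dilation factors tend to $1$. Theorem 3 gives, uniformly in $\lambda$,
$$\begin{aligned}\mathcal E_{\tt gen}^2(\lambda)&=2H_0^2\,\mathbb E\operatorname{dist}\big(\Theta(J^\lambda)-\Theta(J^0),\mathbb Z\big)+O(1/N)+o(1)\\&=g(\lambda)^2+O(\varepsilon'+1/N)+o(1),\end{aligned}$$
with absolute implied constants. Choose $\varepsilon'$ and $N$ first, and then $\delta$. With the two-point choice of $\mu_0,\mu_1$, the laws $p,q$ are finitely supported and unconditional. ∎

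**Remark 1.** To obtain $m$ descents, use the two-point laws, $k=1$ and $\kappa_1=m/\log(1+\beta)$, with $\beta,\eta,N$ depending only on $\varepsilon$. The curve is then within $\varepsilon$ of
$$2\operatorname{dist}\big(\kappa_1\log(1+\beta\lambda),\mathbb Z\big)^{1/2},$$
which has $m$ peaks of height $\sqrt2$ separated by zeros. By (8), $M=O_\varepsilon(m)$ suffices. Theorem 3 then allows $\delta=c_\varepsilon m^{-14}$, so $d=O_\varepsilon(m^{70})$. The exponent has not been optimized.

*Proof of Theorem 2.* The image of $\Gamma$ is compact. Up to an arbitrarily small error, we may assume that it lies in $\mathbb R^r$ and that $\Gamma(0)=0$. Apply Lemma 2 to $\theta=\Gamma/R$, with accuracy $\varepsilon'\le\varepsilon$.

Let $\nu_J$ be the law on $\mathbb R^{2r}$ whose coordinates have independent uniform signs and absolute values
$$R\big(1+\cos\Theta_l(J)\big),\qquad R\big(1+\sin\Theta_l(J)\big),\qquad l\le r.$$
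A one-dimensional flow preserves order, so the map of the uniform law on $\{\pm a\}$ is $a\operatorname{sign}(z)$ for $a\ge0$. Hence
$$\mathtt{PFD}^2(\nu_J,\nu_{J'})=4R^2\sum_l\sin^2\frac{\Theta_l(J)-\Theta_l(J')}{2}.$$
With $p^\lambda=p[P_\lambda]$, Theorem 3 gives, uniformly in $\lambda,\lambda'$,
$$\mathtt{PFD}^2(p^\lambda,p^{\lambda'})=4R^2\sum_l\sin^2\frac{\Gamma_l(\lambda)-\Gamma_l(\lambda')}{2R}+O(rR^2\varepsilon')+o(1).$$
The first term tends uniformly to $|\Gamma(\lambda)-\Gamma(\lambda')|^2$ as $R\to\infty$. Choose $R$, then $\varepsilon'$, and then $\delta$. ∎

## D Proofs in Section 4

We use two published facts about the optimal transport map $T=\nabla\varphi$ from a smooth positive density $\rho$ with finite second moment to $\gamma$.

- If $-\nabla^2\log\rho\preceq I$, then $T$ is $1$-Lipschitz. This is Caffarelli's theorem [Caf00], in the form of [CP23, Theorem 1].
- The identity $\rho=(\gamma\circ T)\det\nabla T$ holds almost everywhere [McC97].

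Let $p$ have mean zero, and put $e(u)=\mathbb E|D_u(Y_u)|^2$. This function is continuous, with $e(0)=0$ and $e\le\sigma_p^2$. It is nondecreasing, because for $v<u$ one can simulate $Y_v$ from $Y_u$ by rescaling and adding independent noise.

**Lemma 3.** *Let $\omega$ be a random vector, coupled to $y_u$ in any way, such that $\mathbb E\chi(\omega)\le\mathbb E\chi(Z)$ for all convex $\chi$. Then*
$$\mathbb E|y_u-\omega|^2\ge2\int_0^u(u-v)\,e(v)\,dv .$$

*Proof.* Let $\rho_u=e^{\psi_u}\gamma$ be the law of $y_u$. The function
$$\psi_u(y)=\log\mathbb E\,e^{u\langle X,y\rangle-u^2|X|^2/2}$$
is convex, with $\nabla\psi_u=uD_u$. So the optimal map $T=\nabla\varphi$ from $\rho_u$ to $\gamma$ is $1$-Lipschitz. Put $\zeta=T(y_u)$ and
$$w(u)=W_2^2(\rho_u,\gamma)=\mathbb E|y_u-\zeta|^2 .$$

**Step 1: $\mathbb E|y_u-\omega|^2\ge w(u)$.** Since $\nabla\varphi$ is $1$-Lipschitz, the function $\chi=\varphi^*-|\cdot|^2/2$ is convex, and $y_u-\zeta\in\partial\chi(\zeta)$. The variable $\chi(\zeta)=\langle y_u,\zeta\rangle-\varphi(y_u)-|\zeta|^2/2$ is integrable. As $\zeta\sim\gamma$, the function $\chi$ is finite everywhere, and
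$$\mathbb E\langle y_u-\zeta,\ \omega-\zeta\rangle\le\mathbb E\chi(\omega)-\mathbb E\chi(\zeta)\le0 .$$
Expanding $|(y_u-\zeta)-(\omega-\zeta)|^2$ proves the claim.

**Step 2: a differential inequality for $w$.** Let $\mathcal K(u)=\mathbb E\psi_u(y_u)$. Since $\int\partial_u\psi_u\,d\rho_u=0$,
$$\mathcal K'(u)=\mathbb E\big\langle\nabla\psi_u(y_u),D_u(y_u)\big\rangle=u\,e(u),\qquad\mathcal K(0)=0.$$

The change-of-variables identity and the inequality $\log\det A\le\operatorname{tr}(A-I)$ give
$$\psi_u(y)\le\tfrac12|y|^2-\tfrac12|T(y)|^2+\operatorname{div}\big(T(y)-y\big)\quad\text{a.e.}$$
Integrate against $\rho_u$. Integration by parts is valid because $T$ is Lipschitz and $\rho_u$ has Gaussian tails. Using $-\nabla\log\rho_u(y)=y-uD_u(y)$, we get
$$\mathcal K(u)\le-\tfrac12w(u)+u\,\mathbb E\big\langle y_u-\zeta,D_u(y_u)\big\rangle.\tag{9}$$

Because $D$ is bounded, $w$ is locally Lipschitz and $w(u)=O(u^2)$ near $0$. With $\zeta$ held fixed, the function $v\mapsto\mathbb E|y_v-\zeta|^2-w(v)$ is nonnegative and vanishes at $v=u$. At every point where $w$ is differentiable, it follows that
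$$w'(u)=2\,\mathbb E\big\langle y_u-\zeta,D_u(y_u)\big\rangle .$$
So (9) says that $(w/u)'\ge2\mathcal K/u^2$ almost everywhere. Integrating,
$$w(u)\ge2u\int_0^u\frac1{s^2}\int_0^sv\,e(v)\,dv\,ds=2\int_0^u(u-v)\,e(v)\,dv.\qquad∎$$

*Proof of Theorem 4.* **Part 1.** The claim is trivial if $p$ or $q$ is a point mass. Otherwise, by Lemma 1, we may assume that both have mean zero and that $\sigma_p=\sigma_q=1$. Use superscripts to distinguish the two flows from the same seed, and put
$$\Delta(u)=\frac{\mathbb E|y_u^p-y_u^q|^2}{u^2}.$$
As $u\to0$, each $(y_u-z)/u$ converges boundedly to the mean, so $\Delta(0+)=0$. Also $\Delta(\infty)=\mathtt{PFD}^2(p,q)$. By (3),
$$\begin{aligned}u^3\Delta'(u)&=-2\,\mathbb E\big\langle y^p_u-y^q_u,\ \hat z^p_u-\hat z^q_u\big\rangle\\&=\mathbb E\big[|y^p_u-\hat z^p_u|^2-|y^p_u-\hat z^q_u|^2\big]+\mathbb E\big[|y^q_u-\hat z^q_u|^2-|y^q_u-\hat z^p_u|^2\big].\end{aligned}$$

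By definition, $\mathbb E|y_u^p-\hat z_u^p|^2=u^2e_p(u)$. By (1), Lemma 3 applies to $y^p_u$ with $\omega=\hat z_u^q$, the noise predicted by the *other* model. So the first bracket is at most
$$u^2e_p(u)-2\int_0^u(u-v)\,e_p(v)\,dv=\int_0^u(2uv-v^2)\,de_p(v).$$
Dividing by $u^3$ and applying Tonelli's theorem, its contribution to $\Delta(\infty)$ is at most
$$\int_0^\infty\Big(\int_v^\infty\frac{2uv-v^2}{u^3}\,du\Big)\,de_p(v)=\frac32\,e_p(\infty)\le\frac32 .$$
The same bound holds for the second bracket. Hence
$$2-2\operatorname{Cov}(\Phi_p,\Phi_q)=\mathtt{PFD}^2(p,q)\le3.$$

**Part 2.** The variable $a_u=(y_u-z)/u$ converges in $L^2$ to $\mathbb EX$ as $u\to0$, and to $\Phi_p$ as $u\to\infty$. By the Gaussian Poincaré inequality, $\varphi\in L^2(\gamma)$. Using (3), convexity and (1),
$$u^2\frac d{du}\mathbb E\langle\nabla\varphi(z),a_u\rangle=\mathbb E\langle\nabla\varphi(z),z-\hat z_u\rangle\ge\mathbb E\varphi(z)-\mathbb E\varphi(\hat z_u)\ge0 .$$
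Comparing the two endpoints proves the claim.

**Part 3.** For an unconditional law, the $i$th coordinate of $D_u$ vanishes on $\{y_i=0\}$. By uniqueness, trajectories cannot cross this hyperplane. So $\Phi_p(z)$ and $\Phi_q(z)$ both lie in the closed orthant containing $z$, and their inner product is nonnegative. ∎
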